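\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\Q{\mathbb Q}
\def\Y{\mathbb Y}\def\C{\mathscr C}\def\F{\mathscr F}
\def\A{\mathscr A}\def\Sm{\mathscr S}
\def\d{\mathrm d}\def\e{\mathrm e}\def\ii{\mathrm i}
\def\y{\mathbf y}\def\z{\mathbf z}\def\hh{\mathbf h}
\def\Ent{\mathrm{Ent}}\def\<{\langle}\def\>{\rangle}
\def\vv{\varepsilon}\def\kk{\kappa}

\title{\bf An Affine--Nonlinear Dichotomy for Neutral Stochastic Delay
Equations with Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider $\d\{X(t)-g(X(t-1))\}=b(X_t)\d t+\d W(t)$ on $\R^d$, where $b$ is
Lipschitz and dissipative, and $g$ is a smooth strict contraction with bounded
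derivatives whose Jacobian is invertible at some point. We prove that the
segment semigroup is hypercontractive if and only if its invariant measure
satisfies Talagrand's inequality for the $H^1$ distance, if and only if $g$ is
affine. When the Jacobian is invertible almost everywhere, these properties are
also equivalent to exponential convergence in entropy. When $d=1$ and $g''$ has
at most countably many zeros, one segment of the stationary solution determines
its entire past. The entropy of every density is then conserved, although
convergence in Wasserstein distance is exponential. The key is to identify
combinations of iterated quadratic variations with the Taylor coefficients of a
continued fraction built from the past.
\end{abstract}

\section{Introduction}

For probability measures $\nu,\mu$ on a Polish space and a lower
semicontinuous distance $\rho$, possibly taking the value $\infty$, write
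$$W_{2,\rho}(\nu,\mu)^2=\inf_\pi\int\rho^2\,\d\pi,\qquad
\Ent(\nu|\mu)=\int\log\frac{\d\nu}{\d\mu}\,\d\nu .$$
Here $\pi$ runs over the couplings of $\nu$ and $\mu$, and the entropy is
infinite unless $\nu\ll\mu$. The transportation cost inequality
\begin{equation}\label{TCI}
W_{2,\rho}(\nu,\mu)^2\le C\,\Ent(\nu|\mu)\quad\text{for all }\nu
\end{equation}
goes back to Talagrand \cite{T96}. Djellout, Guillin and Wu \cite{DGW} derived
it for diffusions from the Girsanov theorem. Bao, Wang and Yuan \cite{BWY12}
carried this argument over to the segment processes of neutral functional SDEs,
for the uniform and the $L^2$ distances. In their results the neutral term
enters only through its contraction constant, and it makes no difference
whether this term is linear.

One of the main uses of \eqref{TCI} is that, together with the dimension-free
Harnack inequality of Wang \cite{W97}, it turns convergence in Wasserstein
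distance into convergence in entropy and hypercontractivity; see \cite{BGL}. For
functional SDEs without neutral term, see \cite{ERS,WY} for Harnack
inequalities, \cite{BWY15} for hypercontractivity, and \cite{HM} for convergence
in entropy. Bao and Yuan \cite{BY} obtained hypercontractivity for a linear
neutral term of integral type. For general neutral terms, the available
results, such as \cite{BWY12,BWY18}, concern Wasserstein distances.

We determine when the stronger conclusions hold for the basic equation with a
discrete neutral delay. Let $\C=C([-1,0];\R^d)$ with the uniform norm, and write
$x_t(\theta)=x(t+\theta)$, $\theta\in[-1,0]$, for the segments of a path $x$.
The equation is
\begin{equation}\label{E}
\d\{X(t)-g(X(t-1))\}=b(X_t)\,\d t+\d W(t),
\end{equation}
where $W$ is a $d$-dimensional Brownian motion. Throughout, $g$ is a smooth
strict contraction with bounded derivatives, and $b$ is Lipschitz and
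dissipative; see {\bf(A1)} and {\bf(A2)} below. The segment semigroup $P_t$ then
has a unique invariant probability measure $\mu$, which satisfies \eqref{TCI}
for the uniform distance. Our results are as follows.

\begin{itemize}
\item Suppose that $\nabla g$ is invertible at some point. Then $P_t$ is
hypercontractive if and only if $\mu$ satisfies \eqref{TCI} for the $H^1$
distance, if and only if $g$ is affine. If $\nabla g$ is invertible almost
everywhere, this is also equivalent to exponential convergence in entropy
(Theorem \ref{T2}).
\item Suppose that $d=1$ and $g''$ has at most countably many zeros, as is the
case when $g$ is analytic and not affine. Then one segment of the stationary
solution determines the whole past. Hence $\Ent(\nu P_t|\mu)=\Ent(\nu|\mu)$ for
all $\nu\ll\mu$, and the $L^2(\mu)$-spectrum of $P_t$, $t>0$, is the closed unit
disc. The same holds in any dimension under an injectivity condition on
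$g$ (Theorem \ref{T3}).
\end{itemize}

For example, $\d\{X(t)-\vv\sin X(t-1)\}=-X(t)\d t+\d W(t)$ is the
Ornstein--Uhlenbeck equation when $\vv=0$. For every $\vv\in(0,1)$, its
stationary segment process is deterministic when run backwards in time.

Reconstruction of the past is known when the \emph{diffusion} coefficient is
delayed; see Scheutzow \cite{S05} and Hairer, Mattingly and Scheutzow
\cite{HMS}. There the quadratic variation displays $X(t-1)$ directly. In
\eqref{E} the noise is additive, and for $d=1$ the density of the quadratic
variation of the stationary solution is
$$1+g'(X(t-1))^2+g'(X(t-1))^2g'(X(t-2))^2+\cdots,$$
a single number involving infinitely many unknowns. This density is again a
rough process, so covariations can be taken repeatedly. The use of quadratic
variations as additional observations is familiar in filtering \cite{CKX}. The
new point is that suitable combinations of the iterated covariations are the
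Taylor coefficients of a matrix continued fraction. Its terms can be read off
at infinity, as in the inverse problem for a Stieltjes string \cite{KK}.

Section 2 contains the positive results. Section 3 proves the dichotomy from a
lemma on iterated quadratic variations, which is established in Section 4.
Section 5 treats the reconstruction of the past.

\section{The uniform and the $H^1$ distances}

The following conditions are in force in the whole paper.
\begin{enumerate}
\item[{\bf(A1)}] $g\in C^\infty(\R^d;\R^d)$ has bounded derivatives of every
order $n\ge1$, and $\|\nabla g\|\le\kk$ for some $\kk\in(0,1)$.
\item[{\bf(A2)}] $b:\C\to\R^d$ is Lipschitz. There are $k_1>k_2\ge0$ and a
probability measure $\Lambda$ on $[-1,0]$ such that, for all $\xi,\eta\in\C$,
\begin{align*}
&2\big\<\xi(0)-\eta(0)-g(\xi(-1))+g(\eta(-1)),\,b(\xi)-b(\eta)\big\>\\
&\qquad\le-k_1|\xi(0)-\eta(0)|^2+k_2\int_{-1}^0|\xi-\eta|^2\,\d\Lambda .
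\end{align*}
\end{enumerate}
The inequality in {\bf(A2)} is condition (B2) of \cite{BWY12} for constant noise.
For every $g$ as in {\bf(A1)}, it is satisfied by $b(\xi)=-\xi(0)$ and by
$b(\xi)=-\xi(0)+g(\xi(-1))$.

Put $\|\xi\|_{H^1}^2=\|\xi\|_\infty^2+\int_{-1}^0|\xi'|^2\d\theta$ if $\xi$ is
absolutely continuous, and $\|\xi\|_{H^1}=\infty$ otherwise. Let $W_{2,\infty}$
and $W_{2,H^1}$ be the transportation costs for the two norms. We write
$\|\cdot\|_{p\to q}$ for the operator norm from $L^p(\mu)$ to $L^q(\mu)$. The
constant $C$ may change from line to line.

\begin{thm}\label{T1}
Assume {\bf(A1)} and {\bf(A2)}. Then $P_t$ has a unique invariant probability
measure $\mu$. There are $C,\gamma>0$ such that, with
$\delta(t)=C\e^{-\gamma t}$, the following hold for every probability measure
$\nu$ on $\C$.
\begin{enumerate}
\item[$(1)$] $W_{2,\infty}(\nu P_t,\mu)^2\le\delta(t)\Ent(\nu|\mu)$ for $t\ge0$.
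\item[$(2)$] If $g$ is affine, then $W_{2,H^1}(\nu,\mu)^2\le C\,\Ent(\nu|\mu)$.
Moreover, for $t\ge2$,
$$\Ent(\nu P_t|\mu)\le\delta(t)\Ent(\nu|\mu),\qquad
\|P_t-\mu\|_{2\to2}^2\le\delta(t),$$
and $\|P_t\|_{p\to q}=1$ whenever $1<p\le q\le(p-1)/\delta(t)$.
\end{enumerate}
\end{thm}

Assertion (1) is a variant of the results of \cite{BWY12}. For (2) we combine
\eqref{TCI} with a Harnack inequality in the manner of \cite{BGL}, using the
$H^1$ distance in both. We need three lemmas. Note that \eqref{E} can be solved
pathwise, one unit interval at a time, for any continuous driving path.

\begin{lem}\label{L21}
There are $C,\gamma>0$ with the following property. If $x$ and $\tilde x$ solve
\eqref{E} with the driving paths $w+\int_0^\cdot h(s)\d s$ and $w$, then
$z=x-\tilde x$ satisfies
$$\|z_t\|_\infty^2\le C\e^{-\gamma t}\|z_0\|_\infty^2+C\int_0^t|h(s)|^2\d s,
\qquad t\ge0.$$
If $g$ is affine, the same holds for the norm $\|\cdot\|_{H^1}$.
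\end{lem}

\begin{proof}
Choose $\gamma>0$ with $(k_2+12\gamma)\e^{2\gamma}\le k_1$ and
$\kk\e^\gamma<1$. Let $m(t)=z(t)-g(x(t-1))+g(\tilde x(t-1))$. By {\bf(A2)},
$$(|m|^2)'\le-k_1|z(t)|^2+k_2\int|z_t|^2\d\Lambda+\gamma|m|^2
+\gamma^{-1}|h|^2.$$
Also $|m(t)|^2\le2|z(t)|^2+2|z(t-1)|^2$. Integrating the derivative of
$\e^{2\gamma t}|m(t)|^2$ therefore gives
$$\e^{2\gamma t}|m(t)|^2\le C\|z_0\|_\infty^2
+C\int_0^t\e^{2\gamma s}|h(s)|^2\d s.$$
Since $|z(t)|\le|m(t)|+\kk|z(t-1)|$ and $\kk\e^\gamma<1$, the same bound holds
for $\e^{2\gamma t}\|z_t\|_\infty^2$. This proves the first assertion. By
Fubini's theorem it also gives
$$\int_0^t\e^{\gamma s}\|z_s\|_\infty^2\d s\le C\|z_0\|_\infty^2
+C\int_0^t\e^{\gamma s}|h(s)|^2\d s.$$
If $\nabla g\equiv K$ and $\|z_0\|_{H^1}<\infty$, then
$z'(s)=Kz'(s-1)+b(x_s)-b(\tilde x_s)+h(s)$. Take norms in
$L^2([0,t],\e^{\gamma s}\d s)$ and absorb the delayed term on the left. We get
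$$\int_0^t\e^{\gamma s}|z'(s)|^2\d s\le C\|z_0\|_{H^1}^2
+C\int_0^t\e^{\gamma s}|h(s)|^2\d s,$$
and the second assertion follows.
\end{proof}

Let $W$ now be two-sided, and let $\F_t$ be generated by its increments before
time $t$. By Lemma \ref{L21}, the solution started from $0$ at time $s$
converges in every $L^p(\P)$ as $s\to-\infty$. The limit $(X(t))_{t\in\R}$ is an
adapted stationary solution, and $\|X_0\|_\infty$ has all moments. It is ergodic
under the unit time shift, being a factor of the Brownian increments. The law
$\mu$ of $X_0$ is the weak limit of $P_t(\xi,\cdot)$ for every $\xi$, so it is
the only invariant probability measure. From now on $X$ denotes this
stationary solution, and $X^\xi$ the solution started from $\xi$ at time $0$.

\begin{lem}\label{L22}
The measure $\mu$ satisfies \eqref{TCI} for $\|\cdot\|_\infty$. If $g$ is
affine, it does so for $\|\cdot\|_{H^1}$.
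\end{lem}

\begin{proof}
We use the coupling of \cite{DGW,BWY12}. Let $F$ be bounded and continuous with
$\inf F>0$, and set $\d\Q=F(X^0_t)\d\P/P_tF(0)$. Martingale representation and
the Girsanov theorem give an adapted $h$ such that $W-\int_0^\cdot h\,\d s$ is a
$\Q$-Brownian motion on $[0,t]$ and $\E_\Q\int_0^t|h|^2\d s=2\Ent(\Q|\P)$. Couple
$X^0$ with the solution from $0$ driven by this Brownian motion. Lemma
\ref{L21} yields \eqref{TCI} for $\mu_t=P_t(0,\cdot)$ and
$\nu=F\mu_t/\mu_t(F)$, with $C$ independent of $t$.

Both norms are lower semicontinuous on $\C$, so their transportation costs are
weakly lower semicontinuous, and we may let $t\to\infty$. General densities are
then reached by truncation and approximation.
\end{proof}

\begin{lem}\label{L23}
If $g$ is affine, then for $t\ge2$, $p>1$, bounded measurable $f\ge0$, and
$\|\xi-\eta\|_{H^1}<\infty$,
$$(P_tf(\xi))^p\le P_tf^p(\eta)
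\exp\Big[\frac{p}{p-1}\,C\e^{-\gamma t}\|\xi-\eta\|_{H^1}^2\Big].$$
\end{lem}

\begin{proof}
Let $\nabla g\equiv K$. Put $\psi=\xi-\eta$ on $[-1,0]$ and
$\psi(s)=(1-s)^+\psi(0)$ for $s\ge0$. The path $X^\eta+\psi$ starts from $\xi$
and has the same segment as $X^\eta$ at time $2$. It solves \eqref{E} with
driving path $W+\int_0^\cdot h\,\d s$, where
$$h(s)=\psi'(s)-K\psi'(s-1)+b(X_s^\eta)-b(X_s^\eta+\psi_s),\qquad
\int_0^2|h|^2\d s\le C\|\xi-\eta\|_{H^1}^2.$$
Thus $P_2f(\xi)=\E[Rf(X_2^\eta)]$ with
$R=\exp[-\int_0^2\<h,\d W\>-\frac12\int_0^2|h|^2\d s]$, and H\"older's
inequality settles the case $t=2$. For $t>2$, apply this case to
$(X^\xi_{t-2},X^\eta_{t-2})$, and use Lemma \ref{L21} and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Lemmas \ref{L21} and \ref{L22} give (1) and the first inequality in (2). Let $g$
be affine, $t\ge2$, $\Ent(\nu|\mu)<\infty$, and let $f$ be bounded with
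$\inf f>0$. Take logarithms in Lemma \ref{L23} and integrate against an optimal
coupling of $\nu$ and $\mu$. By Lemma \ref{L22} and Jensen's inequality,
\begin{equation}\label{key}
\nu(\log P_tf)\le\log\|f\|_{L^p(\mu)}+\frac{\delta(t)}{p-1}\Ent(\nu|\mu).
\end{equation}
Take $q=(p-1)/\delta(t)$, $Z=\mu((P_tf)^q)$ and $\nu=Z^{-1}(P_tf)^q\mu$. Then
$\Ent(\nu|\mu)=q\nu(\log P_tf)-\log Z$, so \eqref{key} reads
$Z^{1/q}\le\|f\|_{L^p(\mu)}$. This is the hypercontractivity.

Next, apply \eqref{key} to $f^{1/p}$, multiply by $p$, and let $p\to\infty$.
This gives
$$(\nu P_t)(\log f)-\log\mu(f)\le\delta(t)\Ent(\nu|\mu).$$
The supremum over $f$ is the entropy estimate. Applying that estimate to
$\nu=(1+\vv f)\mu$, with $f$ bounded, $\mu(f)=0$ and $\vv\to0$, gives the $L^2$
estimate for $P_t^*$, and hence for $P_t$.
\end{proof}

\section{The dichotomy}

\begin{thm}\label{T2}
Assume {\bf(A1)}, {\bf(A2)} and $\det\nabla g\not\equiv0$. The following are
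equivalent.
\begin{enumerate}
\item[$(1)$] $g$ is affine.
\item[$(2)$] $\mu$ satisfies \eqref{TCI} for the $H^1$ distance.
\item[$(3)$] $P_t$ is hypercontractive: $\|P_t\|_{2\to4}=1$ for large $t$.
\item[$(4)$] $\|P_t\|_{p\to q}<\infty$ for some $t>0$ and $1\le p<q<\infty$.
\end{enumerate}
If $\det\nabla g\ne0$ almost everywhere, they are also equivalent to each of the
following.
\begin{enumerate}
\item[$(5)$] There are $C,\gamma>0$ with
$\Ent(\nu P_t|\mu)\le C\e^{-\gamma t}\Ent(\nu|\mu)$ for all $\nu$ and $t\ge0$.
\item[$(6)$] There are $t,C>0$ and $\lambda\in(0,1)$ with
$\Ent(\nu P_t|\mu)\le\lambda\Ent(\nu|\mu)+C$ for all $\nu$.
\end{enumerate}
\end{thm}

For $d=1$ the assumption $\det\nabla g\not\equiv0$ only excludes constants, which
are covered by Theorem \ref{T1}. So in that case (1)--(4) are equivalent under
{\bf(A1)} and {\bf(A2)} alone.

The proof is a dimension count. When $g$ is not affine, the segment carries
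statistics of arbitrarily high dimension, and only $d$ real numbers are needed
to update them over a unit of time. The next lemma, proved in Section 4, makes
this precise. In this section $\vv$ ranges over $\{2^{-j}:j\ge0\}$, and
$[v]_\vv$ is the cube of the $\vv$-grid that contains the vector $v$.

\begin{lem}\label{L31}
Suppose that $g$ is not affine and $\det\nabla g\not\equiv0$. For every $N\ge1$
there is a bounded Borel map $O$ from $\C$ to a Euclidean space with the
following properties.
\begin{enumerate}
\item[\rm(a)] For each $n\ge1$ there is a Lipschitz map $R_n$ such that
$$O(X_0)=R_n\big(X(-1),\dots,X(-n),O(X_{-n})\big)\quad\text{a.s.}$$
\item[\rm(b)] Let $\pi_\vv(\xi)=\mu(O\in[O(\xi)]_\vv)$. The event
$\{\sup_\vv\vv^{-N}\pi_\vv(X_0)<\infty\}$ has positive probability. If
$\det\nabla g\ne0$ almost everywhere, it has probability at least $1/2$.
\item[\rm(c)] If $\xi,\eta$ are random variables with law $\mu$ and
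$\|\xi-\eta\|_{H^1}<\infty$ a.s., then $O(\xi)=O(\eta)$ a.s.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{T2}]
By Theorem \ref{T1}, (1) implies all the other statements. Clearly (3) implies
(4), and (5) implies (6). We suppose that $g$ is not affine and disprove (2), (4)
and (6). In (4) and (6) we may increase $t$ to an integer $n$. Constants below
do not depend on $\vv$.

(i) \emph{Failure of} (2). Take $N=1$. By (b), $O$ is not $\mu$-a.e.\ constant,
so some $E\in\sigma(O)$ has $0<\mu(E)<1$. Under (2), each of $\mu(\cdot|E)$ and
$\mu(\cdot|E^c)$ can be coupled with $\mu$ at finite $H^1$ distance. Mix these
couplings with weights $\mu(E)$ and $\mu(E^c)$. We obtain a pair $(\xi,\eta)$ as
in (c), with $\eta$ independent of $\{\xi\in E\}$. But (c) gives
$\{\xi\in E\}=\{\eta\in E\}$ a.s., a contradiction.

(ii) \emph{Failure of} (4). Choose $N$ with $N(q/p-1)>nd(q-1)$. By (b), for some
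$K$ the event
$$E=\Big\{\sup_\vv\vv^{-N}\pi_\vv(X_0)\le K,\
\max_{1\le k\le n}|X(-k)|\le K\Big\}$$
has positive probability. Let $I_j$ be the $\vv$-cubes with
$p_j:=\mu(O\in I_j)\le K\vv^N$, and put $f_j=1_{\{O\in I_j\}}$. By (a), on $E$ the
point $O(X_0)$ belongs to a family of at most $C\vv^{-nd}$ of these cubes, and
this family is determined by $X_{-n}$. H\"older's inequality gives
$$\P(E|X_{-n})^q\le(C\vv^{-nd})^{q-1}\sum_j\big(P_nf_j(X_{-n})\big)^q.$$
Taking expectations and using (4), we find
$$\P(E)^q\le C\vv^{-nd(q-1)}\sum_jp_j^{q/p}
\le C\vv^{N(q/p-1)-nd(q-1)}.$$
The right side tends to $0$ with $\vv$, a contradiction.

(iii) \emph{Failure of} (6), when $\det\nabla g\ne0$ a.e. Choose $N$ with
$(1-\lambda)N>2nd$. Let $\hh$ denote Shannon entropy, and set
$U=[O(X_{-n})]_\vv$ and $V=[O(X_0)]_\vv$. By stationarity $\hh(U)=\hh(V)$. Apply
(6) to the measures $\nu_I=\mu(\cdot|O\in I)$, where $I$ runs over the
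$\vv$-cubes of positive mass. The data processing inequality gives
$$\hh(V)-\hh(V|U)\le\sum_I\mu(O\in I)\,\Ent(\nu_IP_n|\mu)
\le\lambda\hh(V)+C.$$
By (a) and the finiteness of the moments of $X$,
$$\hh(V|U)\le\hh\big([(X(-1),\dots,X(-n))]_\vv\big)+C
\le nd\log\vv^{-1}+C.$$
So $(1-\lambda)\hh(V)\le nd\log\vv^{-1}+C$. On the other hand,
$\hh(V)=-\E\log\pi_\vv(X_0)$, and (b) and Fatou's lemma give
$\liminf_{\vv\to0}\hh(V)/\log\vv^{-1}\ge N/2$. This contradicts the choice of
$N$.
\end{proof}

\paragraph{Remark 3.1.} For $d\ge2$ the assumption $\det\nabla g\not\equiv0$
cannot simply be dropped. Take $g(x^1,x^2)=(\kk\sin x^2,0)$ and
$b(\xi)=-\xi(0)+g(\xi(-1))$. Then $X(t)=Y(t)+g(Y(t-1))$ for a stationary
Ornstein--Uhlenbeck process $Y$. Thus $X_t$ is a function of $Y|_{[t-2,t]}$, and
(3) follows from the Markov property of $Y$ and Nelson's theorem \cite{N}.

\section{Iterated quadratic variations}

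Put $Y(t)=X(t)-g(X(t-1))$, so that $\d Y=b(X_t)\d t+\d W$. Given $\F_s$, the
drift on $[s,t]$ is an adapted functional of $Y$ with linear growth. By the
Girsanov theorem we have the following property.
\begin{enumerate}
\item[{\bf(G)}] Given $\F_s$, the law of $Y|_{[s,t]}$ is equivalent to that of
a Brownian motion started from $Y(s)$.
\end{enumerate}
In particular, $(Y(-k))_{0\le k\le n}$ has a positive density given
$\F_{-n-1}$, and each $X(t)$ has a density.

Let $\Y$ be the Banach space of sequences $\y=(y_k)_{k\ge0}$ in $\R^d$ with
$\|\y\|_\Y=\sum_k\kk^{k/2}|y_k|<\infty$. Let $S\y=(y_{k+1})_{k\ge0}$, and define
$$\Phi(\y)=\lim_{n\to\infty}\big\{y_0+g\big(y_1+\cdots+g(y_n)\cdots\big)\big\}.$$
Then $\Phi=y_0+g(\Phi\circ S)$ and
$|\Phi(\y)-\Phi(\z)|\le\sum_k\kk^k|y_k-z_k|$. The process
$\y(t)=(Y(t-k))_{k\ge0}$ is continuous in $\Y$, and
$$X(t)=\Phi(\y(t)),\qquad S\y(t)=\y(t-1).$$
The law of $\y(0)$ has full support in $\Y$: its tail is small with high
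probability, and {\bf(G)} applies to the remaining coordinates.

Write $\partial_k$ for differentiation in $y_k$. Let $\Sm$ be the space of
continuous $F:\Y\to\R$ having continuous partial derivatives of all orders, with
\begin{equation}\label{S}
|\partial_{k_1}\cdots\partial_{k_n}F|\le C_n\kk^{\max_ik_i},\qquad n\ge1.
\end{equation}
The components of $\Phi$ lie in $\Sm$. Indeed, \eqref{S} is clear for $n=1$. For
$n\ge2$ argue by induction, and let $a(K)$ be the supremum of the derivative of
$\Phi$ with indices $K=(k_1,\dots,k_n)$. Then $a(K)=0$ if $\min K=0$. Otherwise
the chain rule gives
$$a(K)\le\kk\,a(k_1-1,\dots,k_n-1)+C\kk^{\max K+\min K},$$
and iterating this proves \eqref{S}.

For $F\in\Sm$ we regard $\nabla F(\y)$ as a vector in $\ell^2$, and
$\nabla^nF(\y)$ as a bounded symmetric $n$-linear form on $\ell^2$. By \eqref{S}
the corresponding series converge absolutely and may be differentiated term by
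term. The Leibniz rule shows that $\Sm$ is closed under the bracket
$$\Gamma(F,V)=\<\nabla F,\nabla V\>_{\ell^2},$$
and that every bracket is bounded. Let $\A$ be the smallest linear subspace of
$\Sm$ that contains the components of $\Phi$ and is closed under $\Gamma$.

\begin{lem}\label{L41}
Let $X,\tilde X$ be two copies of the stationary solution on one probability
space, with $\|X_0-\tilde X_0\|_{H^1}<\infty$ a.s. For each bounded $F\in\A$,
almost surely
$$F(\y(\theta))=F(\tilde\y(\theta)),\qquad\theta\in[-1,0].$$
In particular, $F(\y(0))$ is a.s.\ equal to a Borel function of $X_0$.
\end{lem}

\begin{proof}
Divide $[s,t]\subset[-1,0]$ into $2^n$ intervals of length $h$ with left
endpoints $t_i$, and let $\Delta_i$ denote the increments. We claim that, for
$F,V\in\Sm$,
\begin{equation}\label{QV}
\sum_i\Delta_iF(\y)\,\Delta_iV(\y)\longrightarrow
\int_s^t\Gamma(F,V)(\y(\theta))\,\d\theta\quad\text{in probability}.
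\end{equation}
By \eqref{S},
$$\Big|\Delta_iF(\y)-\sum_k\<\partial_kF(\y(t_i)),\Delta_iy_k\>\Big|
\le C\|\Delta_i\y\|_\Y^2,$$
and $\|\Delta_iy_k\|_{L^4(\P)}\le C\sqrt h$ uniformly in $i,k$. Hence the
remainders contribute $O(\sqrt h)$ to \eqref{QV} in $L^1(\P)$. The terms with
$k>m$ contribute $O(\kk^m)$, uniformly in $n$.

On $[-1,0]$, the scalar coordinates of $y_0,\dots,y_m$ are independent Brownian
motions plus continuous processes of finite variation. So for two such
coordinates $u,v$, the measures $\sum_i\Delta_iu\,\Delta_iv\,\delta_{t_i}$
a.s.\ converge weakly to Lebesgue measure if $u=v$, and to zero otherwise. The
coefficients $\partial_kF(\y(\cdot))$ and $\partial_kV(\y(\cdot))$ are
continuous, so \eqref{QV} follows. As in \cite{F}, no adaptedness is needed.

Now consider the linear space of those $F\in\Sm$ for which $F(\y)-F(\tilde\y)$
a.s.\ has finite variation on $[-1,0]$. It contains the components of $\Phi$. If
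it contains $F$ and $V$, then \eqref{QV} gives
$\Gamma(F,V)(\y)=\Gamma(F,V)(\tilde\y)$ on $[-1,0]$. Thus it contains $\A$, and
all brackets of elements of $\A$ agree for the two copies. An element of $\A$
has the form $\<\ell,\Phi\>$, $\ell\in\R^d$, plus a linear combination of
brackets, and it is bounded only if $\ell=0$. This proves the first assertion.
For the second, take two copies with the same segment $X_0$ which are
conditionally independent given that segment.
\end{proof}

It is classical that a Hessian evaluated on gradients can be expressed through
$\Gamma$; see \cite{BGL14}. We need this for all powers of the Hessian.

\begin{lem}\label{L42}
If $F,U,V\in\A$, then $\<\nabla U,(\nabla^2F)^j\nabla V\>\in\A$ for all $j\ge0$.
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{pol}
\nabla^nU(\nabla F_1,\dots,\nabla F_n)\in\A,\qquad U,F_1,\dots,F_n\in\A.
\end{equation}
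For $n=1$ this holds by definition. Write $v=\nabla F$ and $H=\nabla^2F$. Since
$\nabla\Gamma(F,F)=2Hv$, we have
$$\nabla^{n+1}U(v^{\otimes(n+1)})=\Gamma\big(F,\nabla^nU(v^{\otimes n})\big)
-\frac n2\nabla^nU\big(\nabla\Gamma(F,F),v^{\otimes(n-1)}\big).$$
Induction and polarization in $F$ give \eqref{pol}.

Now fix $F,V\in\A$ and define
$$Z_jU=\<\nabla U,H^j\nabla V\>,\qquad
T_nU=\frac1{n!}\nabla^nU(v^{\otimes n}),\qquad
c_{j,n}=\frac1{n!}\nabla^{n+1}U(H^j\nabla V,v^{\otimes n}),$$
with $T_0U=U$ and $c_{j,-1}=0$. The product rule gives
$Z_jT_nU=c_{j,n}+c_{j+1,n-1}$. Hence the following sum telescopes:
$$\sum_{j=0}^n(-1)^jZ_jT_{n-j}U=c_{0,n}.$$
By \eqref{pol}, $c_{0,n}\in\A$ and each $T_k$ preserves $\A$. The last term of
the sum is $(-1)^nZ_nU$. By induction on $n$, every $Z_n$ preserves $\A$.
\end{proof}

For $\y\in\Y$ and $\ell\in\R^d$, let $J=\nabla\Phi(\y):\ell^2\to\R^d$ and
$H(\ell)=\nabla^2\<\ell,\Phi\>(\y)$. Define the $d\times d$ matrices
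$$m_j(\y;\ell)=JH(\ell)^jJ^*,\qquad
M(\y;\ell)=J\big(I-\ii H(\ell)\big)^{-1}J^*.$$
The matrix $m_j$ is a homogeneous polynomial of degree $j$ in $\ell$. By Lemma
\ref{L42} its coefficients are bounded elements of $\A$. Since $H(\ell)$ is
self-adjoint, $M(\y;\cdot)$ is real analytic on all of $\R^d$, and its Taylor
series at $0$ is $\sum_j\ii^jm_j$. Therefore \emph{the polynomials
$m_j(\y;\cdot)$ determine the function $M(\y;\cdot)$.}

On the open set $\mathscr U=\{\det\nabla g\ne0\}$ define the symmetric bilinear
map
\begin{equation}\label{B}
B(x)(v,w)=\nabla^2g(x)\big(\nabla g(x)^{-1}v,\nabla g(x)^{-1}w\big)\in\R^d .
\end{equation}
For $d=1$ this is $B=g''/(g')^2$.

\begin{lem}\label{L43}
The matrix $M(\y;\ell)$ is invertible, with $\|M(\y;\ell)^{-1}\|\le1$. Let
$x=\Phi(S\y)$, $A=\nabla g(x)$ and $Q(\ell)=\nabla^2\<\ell,g\>(x)$. Then
\begin{equation}\label{CF}
M(\y;\ell)=I+A\big\{M(S\y;A^*\ell)^{-1}-\ii Q(\ell)\big\}^{-1}A^*.
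\end{equation}
If $x\in\mathscr U$, then
\begin{equation}\label{inv}
\<\ell,B(x)\>=\lim_{s\to\infty}\frac{\ii}{s}\big\{M(\y;s\ell)-I\big\}^{-1}.
\end{equation}
\end{lem}

\begin{proof}
Let $J_1,H_1$ be the operators $J,H$ at $S\y$. Separating the coordinate $y_0$
and differentiating $\Phi=y_0+g(\Phi\circ S)$, we get
\begin{equation}\label{JH}
J=(I,\,AJ_1),\qquad H(\ell)=0\oplus\big\{H_1(A^*\ell)+J_1^*Q(\ell)J_1\big\}.
\end{equation}
The Hermitian part of $M$ is $J(I+H(\ell)^2)^{-1}J^*$, which is at least $I$ by
\eqref{JH}. This proves the first assertion.

Also by \eqref{JH}, $M=I+ADA^*$, where
$$D=J_1\big\{I-\ii H_1(A^*\ell)-\ii J_1^*Q(\ell)J_1\big\}^{-1}J_1^*.$$
With $M_1=M(S\y;A^*\ell)$, the resolvent identity gives
$D=M_1+\ii M_1Q(\ell)D$. This is \eqref{CF}. If $A$ is invertible, then
$$\{M(\y;\ell)-I\}^{-1}=(A^*)^{-1}M_1^{-1}A^{-1}-\ii\<\ell,B(x)\>.$$
The first term on the right is bounded in $\ell$, so \eqref{inv} follows.
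\end{proof}

Thus $B(X(-1))$ can be read from $X_0$ whenever $X(-1)\in\mathscr U$. The next
lemma shows that this is nontrivial information unless $g$ is affine.

\begin{lem}\label{L44}
If $\mathscr U\ne\emptyset$ and $B$ is locally constant on $\mathscr U$, then
$g$ is affine.
\end{lem}

\begin{proof}
Fix a component $\mathscr U_0$ of $\mathscr U$. On it, $v\cdot w:=B(v,w)$ is a
fixed commutative product on $\R^d$. Let $L_w$ be multiplication by $w$, and
write $A=\nabla g$, $w_i=Au_i$. Differentiating
$\nabla^2g(u_1,u_2)=w_1\cdot w_2$ gives
$$\nabla^3g(u_1,u_2,u_3)=(w_3\cdot w_1)\cdot w_2+w_1\cdot(w_3\cdot w_2).$$
Symmetry in $u_2,u_3$ shows that the product is associative.

Along a line in direction $u$, the functions $w=Au$ and $V=A^{-1}$ satisfy
$w'=w\cdot w$ and $V'=-VL_w$. Hence $V''=V(L_w^2-L_{w\cdot w})=0$, so $V$ is an
affine function on $\mathscr U_0$. The identity $VA=I$ then extends to the
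closure of $\mathscr U_0$, which forces $\mathscr U_0=\R^d$. Moreover,
$$V(tu)=V(0)(I-tL_w),\qquad w=A(0)u,\quad t\in\R.$$
These matrices are invertible, so the algebra has no nonzero idempotent. In a
finite-dimensional associative algebra this means that every element is
nilpotent. Thus $A(tu)=\sum_{n\ge0}t^nL_w^nA(0)$ is a polynomial in $t$. It is
bounded by {\bf(A1)}, so $L_w=0$ for every $w$, and $\nabla^2g=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L31}]
Let $O_L(\y)$ be the vector of all coefficients of
$m_0(\y;\cdot),\dots,m_L(\y;\cdot)$. By Lemma \ref{L41}, $O_L(\y(0))=O(X_0)$
a.s.\ for a bounded Borel map $O$. We shall choose $L$ large. The same lemma
gives (c), once $\xi$ and $\eta$ are extended to copies of $X$ by means of the
conditional law of $X$ given $X_0$.

(i) \emph{The recursion.} Expanding the powers of $H(\ell)$ in \eqref{JH} gives
$$m_j(\y;\ell)=A\,m_j(S\y;A^*\ell)A^*+\cdots,$$
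where the omitted terms are polynomials in $A$, $Q(\ell)$ and the
$m_i(S\y;A^*\ell)$ with $i<j$. Hence
\begin{equation}\label{R}
O_L(\y)=R\big(x,O_L(S\y)\big),\qquad x=\Phi(S\y),
\end{equation}
where $R(x,o)$ is a polynomial in $\nabla g(x)$, $\nabla^2g(x)$ and $o$. Since
$O_L$ is bounded, $R$ may be replaced in \eqref{R} by a globally Lipschitz map.
Iteration proves (a).

Let $r_L(\y)$ be the dimension of the span of the first partial derivatives of
$O_L$ at $\y$, and let $r=\sup_Lr_L$. We claim that
\begin{equation}\label{mono}
r(\y)\ge r(S\y)\qquad\text{if }\Phi(S\y)\in\mathscr U.
\end{equation}
Indeed, for $x\in\mathscr U$ the differential of $R(x,\cdot)$ is block triangular
with invertible diagonal blocks. Also, $O_L(S\y)$ does not depend on $y_1$. So
any variation of finitely many of $y_2,y_3,\dots$ can be compensated by a
variation of $y_1$ that keeps $x$ fixed, and \eqref{R} gives \eqref{mono}.

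(ii) \emph{The rank is unbounded.} By Lemma \ref{L44} there are
$a\in\mathscr U$, $u\in\R^d$ and an open interval $I\ni0$ such that
$a+Iu\subset\mathscr U$ and $t\mapsto B(a+tu)$ is injective on $I$. For
$\mathbf t\in I^N$, put $x_k=a+t_ku$ for $1\le k\le N$ and $x_k=a$ for all other
$k\ge0$. Let $\y^{\mathbf t}=(x_k-g(x_{k+1}))_{k\ge0}$, so that
$\Phi(S^k\y^{\mathbf t})=x_k$.

By \eqref{inv}, the function $M(\y^{\mathbf t};\cdot)$ determines $t_1$. By
\eqref{CF} it then determines $M(S\y^{\mathbf t};\cdot)$, hence $t_2$, and so on.
Therefore the components of the maps $\mathbf t\mapsto O_L(\y^{\mathbf t})$,
$L\ge0$, form a family of smooth functions separating the points of $I^N$.

Let $N'$ be the largest dimension of the span of their differentials at a point,
and select $N'$ of the functions that attain it. Near that point, all functions
of the family are constant on the connected level sets of the selected ones.
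These level sets have dimension $N-N'$, so $N'=N$. Thus the open set $\{r\ge N\}$
is nonempty. By full support,
$$\P\big(r(\y(0))\ge N\big)>0\qquad\text{for every }N.$$

If $\det\nabla g\ne0$ a.e., then \eqref{mono} gives $r(\y(0))\ge r(\y(-1))$
a.s. By stationarity equality holds, and by ergodicity $r(\y(0))$ is a.s.\
constant. Hence it is infinite. We can therefore choose $L$ such that
$E=\{r_L(\y(0))\ge N\}$ has positive probability, and probability at least $1/2$
if $\det\nabla g\ne0$ a.e.

(iii) \emph{Proof of} (b). The event $E$ is a countable union of events $E'$, on
each of which a fixed $N\times N$ minor of the matrix of first derivatives of
$O_L$ is nonzero. Let $O'$ consist of the $N$ components used in this minor, and
let $\beta$ be the law of $O'(\y(0))$ on $\R^N$. By {\bf(G)}, Fubini's theorem
and the inverse function theorem, the measure $\P(E',\,O'(\y(0))\in\cdot)$ is
absolutely continuous. By Lebesgue's differentiation theorem for measures,
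$\sup_\vv\vv^{-N}\beta([v]_\vv)<\infty$ for Lebesgue-a.e.\ $v$. Since
$\pi_\vv(X_0)\le\beta([O'(\y(0))]_\vv)$, the event in (b) holds a.s.\ on $E$.
\end{proof}

\section{Reconstruction of the past}

\begin{thm}\label{T3}
Assume {\bf(A1)}, {\bf(A2)} and one of the following conditions.
\begin{enumerate}
\item[{\bf(B1)}] $d=1$, and $g''$ has at most countably many zeros.
\item[{\bf(B2)}] The map $B$ in \eqref{B} is defined and injective on a Borel
subset of $\R^d$ of full Lebesgue measure.
\end{enumerate}
Then for each $t>0$ there is a $\mu$-preserving Borel map $\Theta_t:\C\to\C$
such that the stationary solution satisfies $X_0=\Theta_t(X_t)$ a.s.
Consequently:
\begin{enumerate}
\item[$(1)$] For every probability measure $\nu\ll\mu$ and every $t\ge0$,
$$\Ent(\nu P_t|\mu)=\Ent(\nu|\mu),\qquad
\|\nu P_t-\mu\|_{\rm var}=\|\nu-\mu\|_{\rm var}.$$
\item[$(2)$] For $t>0$, every complex $z$ with $|z|<1$ is an eigenvalue of $P_t$
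in $L^2(\mu)$. In particular, $\|P_t-\mu\|_{2\to2}=1$.
\end{enumerate}
\end{thm}

Condition {\bf(B2)} holds, for instance, for $g(x)=(\kk\arctan x^i)_{i\le d}$,
where $B(x)(v,w)=(-2x^iv^iw^i/\kk)_{i\le d}$. Under {\bf(B1)} the function $g$
may be periodic or even, and \eqref{inv} need not identify $X(-1)$. The
ambiguity will be removed by the continuity of the paths and the following
lemma.

\begin{lem}\label{L51}
Let $d=1$ and $p_1,p_2\in\R$. Almost surely there is no $\theta\in[-1,0]$ with
$X(\theta-1)=p_1$ and $X(\theta-2)=p_2$.
\end{lem}

\begin{proof}
The set $K=\{\theta\in[-1,0]:X(\theta-2)=p_2\}$ is determined by $\F_{-2}$, and
is a.s.\ a compact subset of $(-1,0]$. We first show that its Hausdorff measure
$\mathcal H^{1/2}(K)$ is a.s.\ finite.

We have $X(\theta-2)=Y(\theta-2)+f(\theta)$, where $f(\theta)=g(X(\theta-3))$ is
determined by $\F_{-3}$. Let $\omega_i$ be the oscillation of $f$ on the $i$-th
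dyadic interval of length $h$. The Lipschitz estimate for $\Phi$ gives
$\E\omega_i\le C\sqrt h$. By Fatou's lemma,
$\liminf_{h\to0}\sqrt h\sum_i\omega_i<\infty$ a.s.

Fix such an $f$ and $\delta>0$, and let $\beta$ be a Brownian motion started at
time $-1$. If the $i$-th interval lies in $[-1+\delta,0]$, then $\beta+f$ visits
$p_2$ on it with probability at most $C_\delta(\omega_i+\sqrt h)$. By Fatou's
lemma again, a.s.\ only $O(h^{-1/2})$ of these intervals contain a visit, along
some sequence $h\to0$. Together with {\bf(G)}, this gives
$\mathcal H^{1/2}(K)<\infty$ a.s.

The event in the lemma implies that $Y(\theta-1)=c:=p_1-g(p_2)$ for some
$\theta\in K$. By {\bf(G)}, it remains to show that $\beta$ a.s.\ avoids $c$ on a
fixed compact $K\subset[-1+\delta,0]$ with $\mathcal H^{1/2}(K)<\infty$. Let
$\lambda$ be the subprobability law of the first time in $K$ at which
$\beta=c$. It has no atoms. For $\theta\in K$, the density of $\beta(\theta)$ at
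$c$ is at most $(2\pi\delta)^{-1/2}$. So the strong Markov property gives
$$\int_{s<\theta}(\theta-s)^{-1/2}\lambda(\d s)\le\delta^{-1/2}.$$
Thus $\lambda$ has finite $\frac12$-energy. A set of finite $\mathcal H^{1/2}$
measure carries no nonzero measure of finite $\frac12$-energy
\cite[Theorem 8.7]{M}. Hence $\lambda=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $X,\tilde X$ be copies of the stationary solution with $X_0=\tilde X_0$,
conditionally independent given this segment. It suffices to prove that
$X_{-1}=\tilde X_{-1}$ a.s. Indeed, $X_{-1}$ is then a Borel function of $X_0$,
and stationarity and iteration give the maps $\Theta_t$. By Lemmas \ref{L41} and
\ref{L42}, almost surely
\begin{equation}\label{MM}
M(\y(\theta);\cdot)=M(\tilde\y(\theta);\cdot),\qquad\theta\in[-1,0].
\end{equation}
Under {\bf(B2)}, \eqref{inv} and \eqref{MM} give $X(\theta-1)=\tilde X(\theta-1)$
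a.s.\ for each $\theta$, and continuity completes the argument.

Assume {\bf(B1)}. Then $g'$ also has at most countably many zeros, since those
at which $g''\ne0$ are isolated. Write
$$x_k(\theta)=X(\theta-k),\qquad a_k=g'(x_k),\qquad c_k=g''(x_k),\qquad
M_k=M(\y(\theta-k);\cdot).$$

(i) For fixed $\theta$, all $a_k$ and $c_k$ are a.s.\ nonzero. By Lemma
\ref{L43},
$$\frac1{M_{k-1}(\ell)-1}=\frac1{a_k^2M_k(a_k\ell)}-\ii\ell\,\frac{c_k}{a_k^2},
\qquad|M_k|\ge1.$$
It follows that $M_k(\ell)\to1$ as $|\ell|\to\infty$, for every $k$. The linear
and constant terms of $1/(M_0-1)$ at infinity therefore determine $a_1^2$ and
$c_1$, and then the function $\ell\mapsto M_1(a_1\ell)$. In the same way, this
function determines $a_2^2$ and $a_1c_2$. Hence, by \eqref{MM}, the four
quantities
$$a_1^2,\qquad c_1,\qquad a_1c_2,\qquad c_2^2$$
agree a.s.\ for the two copies. By continuity, a.s.\ they agree for all
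$\theta\in[-1,0]$.

(ii) Thus $(\tilde a_1,\tilde c_2)=\pm(a_1,c_2)$ at every $\theta$. Lemma
\ref{L51}, applied to the countably many pairs with $g'(p_1)=g''(p_2)=0$, shows
that $(a_1,c_2)$ a.s.\ never vanishes. So the sign does not depend on $\theta$.
At $\theta=0$ we have $a_1=\tilde a_1=g'(X(-1))\ne0$. Consequently,
$$g'(\tilde x_1)=g'(x_1),\qquad g''(\tilde x_1)=g''(x_1)\qquad\text{on }[-1,0].$$

(iii) Near a time at which $c_1\ne0$, the inverse function theorem gives
$\tilde x_1=\varphi(x_1)$ for a smooth $\varphi$ with $g'\circ\varphi=g'$. Then
$\varphi'(x_1)=g''(x_1)/g''(\tilde x_1)=1$ near that time. So $\tilde x_1-x_1$ is
locally constant on $\{c_1\ne0\}$. On $\{c_1=0\}$, both $x_1$ and $\tilde x_1$ lie
in the countable zero set of $g''$. The continuous function $\tilde x_1-x_1$
therefore has countable range, and is constant. It vanishes at $\theta=0$, so
$X_{-1}=\tilde X_{-1}$.

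(iv) We turn to the consequences, under either condition. For bounded measurable
$F$ and $f$,
$$\mu(F\,P_tf)=\E[F(X_0)f(X_t)]=\mu\big((F\circ\Theta_t)f\big).$$
Hence $(F\mu)P_t=(F\circ\Theta_t)\mu$ for every density $F$. Since $\Theta_t$
preserves $\mu$, this proves (1).

It also shows that $V=P_t^*$ is an isometry of $L^2(\mu)$, so $P_tV=I$. If $V$
were onto, $P_t$ would be unitary. This is impossible, because
$P_{nt}f\to\mu(f)$ in $L^2(\mu)$ for bounded continuous $f$. So there is $f\ne0$
with $P_tf=0$. For $|z|<1$, the function $f_z=\sum_{n\ge0}z^nV^nf$ is nonzero and
satisfies $P_tf_z=zf_z$. This proves (2).
\end{proof}

\paragraph{Remark 5.1.} Under the assumptions of Theorem \ref{T3}, every $\nu$
with finite entropy satisfies $W_{2,\infty}(\nu P_t,\mu)\to0$ exponentially fast
by Theorem \ref{T1}, while $\Ent(\nu P_t|\mu)$ stays constant. We have not decided
whether $\|P_t-\mu\|_{2\to2}=1$ for every non-affine $g$ whose Jacobian is
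invertible almost everywhere. In that generality, Theorem \ref{T2} rules out
hypercontractivity and exponential convergence in entropy.

\end{document}
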